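\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lb}{\overline{\bm{\Lambda}}}
\allowdisplaybreaks

\begin{document}
\title{Throughput-Optimal Control with Near-Optimal Backlog for Generalized Network-Flow Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Universal Max-Weight (UMW) policy of Sinha and Modiano is throughput-optimal for any mix of unicast, broadcast, multicast and anycast traffic in a slotted wireless network. Its guarantee is that the backlog at time $t$ is $o(t)$. We show that on some networks, at arbitrarily low load, this backlog tends to infinity under every packet scheduler. We then give a throughput-optimal policy with a near-optimal backlog. Consider $m$ links with arbitrary interference constraints, and i.i.d.\ traffic of load at most $1-\eps$. The traffic consists of at most $m$ independent streams, each bringing at most $b$ packets per slot; a single stream is the model of UMW. Our policy is centralized, stores its history, and knows $b$ and the streams, but not the arrival rates or $\eps$. Its expected backlog is $O(m(b+\log m)/\eps)$ after polynomially many slots, and $O(mb\,\eps^{-1}\log^2(mb/\eps))$ at all times. These bounds do not depend on the number of traffic classes, the sizes of the routes or the interference model. For $b\ge2$ and $\eps\le1/2$, some instances force a backlog of $\Omega(mb/\eps)$ on every policy. In this range, the first bound is therefore worst-case optimal up to a constant when $b\ge\log m$, and up to a factor $O(\log m)$ otherwise.
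\end{abstract}

\section{Introduction}
In the \emph{Generalized Network Flow} problem, a packet must reach one node (unicast), every node (broadcast), a given set of nodes (multicast), or any one node of a given set (anycast). Sinha and Modiano \cite{umw} found one policy, \textbf{UMW}, that is throughput-optimal for all mixtures of these. Their theorem says that the number of undelivered packets is $o(t)$ almost surely. It gives no finite bound on the mean backlog or the mean delay. This paper asks how small the backlog can be made in the same generality. We first review what is known.

For \textbf{mixed traffic}, UMW has been extended to point-to-multipoint transmissions \cite{p2mp}, utility maximization \cite{num}, computing networks \cite{ucnc} and, most recently, service DAGs \cite{dag}. In these works the guarantee for the physical queues is still of the rate-stability type. Cai \emph{et al.}\ \cite{cai} obtain a finite mean backlog by a back-pressure policy that keeps a queue for every subset of the destinations of a class.

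For \textbf{unicast traffic}, Back-Pressure \cite{te} has finite mean backlog, but the backlog can grow quadratically with the route length \cite{bdw}. Shadow-queue policies \cite{bss,jjs} improve the delay, using an inflation parameter that must be small compared with the capacity gap. The wireless policies of \cite{js,hlw} have delay linear in the hop count on fixed routes, and give up a fraction of the capacity region. Andrews \emph{et al.}\ \cite{afgz} obtain polynomial delay in wired networks with adversarial arrivals.

The sharpest general bounds come from \textbf{product-form networks}. Shah, Walton and Zhong \cite{swz} treat single-hop networks, and Walton \cite{walton} treats fixed routes in continuous time. Both assume Poisson arrivals. Their bounds have one term for each inequality describing the capacity region, and there may be exponentially many of these. For the input-queued switch, finer bounds in terms of the number of ports are known \cite{aw}; we do not improve on those.

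We propose a policy called \textbf{R}eplayed \textbf{M}ax-\textbf{W}eight (\textbf{RMW}). In the notation of the abstract, our results are as follows.
\begin{enumerate}
\item \textbf{A limit of UMW:} There are networks on which, at arbitrarily low load, the backlog of UMW is $\Omega(\log t)$ almost surely. This holds for every tie-breaking rule and every packet scheduler (Theorem~\ref{thm:umw}).
\item \textbf{Bounded backlog:} RMW is throughput-optimal. Its expected backlog is $O(m(b+\log m)/\eps)$ after polynomially many slots, and $O(mb\,\eps^{-1}\log^2(mb/\eps))$ at every time (Theorem~\ref{thm:main}). Both bounds hold even with exponentially many classes, whose individual rates could not be learned in polynomial time.
\item \textbf{Worst-case optimality:} For $b\ge2$ and $\eps\le1/2$, the best possible long-run backlog on a worst-case instance is $\Theta(mb/\eps)$ if $b\ge\log m$, if $\eps\le b/m$, or if only wired networks are considered. In the remaining cases we determine it up to a factor $O(\log m)$ (Section~\ref{sec:lower}).
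\end{enumerate}

Several ingredients are borrowed. The precedence-relaxed virtual network is from \cite{umw}. Exponential link prices are standard in online routing and packing \cite{afgz,djsw}, and averaging past decisions is the online-to-batch conversion \cite{ccg}. Emulation of a product-form network in slotted time appears in \cite{emps,js,swz}, and the comparison of FIFO with processor sharing appears in \cite{st}. Reserved slots for left-over packets are used in batching policies such as \cite{aw}. What we add is a timetable that turns a correlated batch of trees into one customer of a product-form network, and a way to start that network near its unknown equilibrium. With these, the cost of interference is added to the cost of burstiness instead of multiplying it, and the bounds hold at finite times.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:umw} the result on UMW. Section~\ref{sec:overview} outlines RMW. Sections~\ref{sec:virtual} and~\ref{sec:physical} define its virtual and physical parts and prove the main theorem. Section~\ref{sec:lower} gives lower bounds, Section~\ref{sec:impl} discusses implementation, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

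\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
The network is a graph $\mathcal G(V,E)$ with $n$ nodes and $m\ge2$ links. It has no isolated nodes, so $n\le 2m$. Slot $t=0,1,\dots$ occupies the time interval $[t,t+1)$. In each slot a set of links from a family $\M\subseteq2^E$ is activated, and each active link can carry one packet. We identify sets with their indicator vectors. Since an active link may idle and a useless link may be deleted, we assume that $\M$ is closed under subsets and contains all singletons. It is otherwise arbitrary. The network is \emph{wired} if $\M=2^E$. For $\bm w\ge0$, put
\[
h(\bm w)=\max_{\bm s\in\M}\bm w\cdot\bm s\ \ge\ \frac1m\sum_e w_e .
\]

\subsection{Traffic Model}
Each class $c$ in a finite set $\mathcal C$ has a source and a nonempty set $\mathcal T^{(c)}$ of admissible routes. A route is a tree rooted at the source: a path for unicast and anycast, a spanning tree for broadcast, and a Steiner tree for multicast. In slot $t$, $A^{(c)}(t)$ class-$c$ packets arrive, and $\E A^{(c)}(t)=\lambda^{(c)}$.

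The classes are partitioned into $J\le m$ \emph{streams}. The packets of one stream in one slot form a \emph{batch}. Batches are independent, the batches of each stream are identically distributed, and a batch has at most $b$ packets. Classes within a stream may be correlated in any way. The model of \cite{umw} is the case $J=1$, $b=A_{\max}$. If different source nodes have independent arrivals, one may instead take one stream per source.

\subsection{Policy-Space and Capacity Region}
A policy activates links, and duplicates and forwards packets. The network starts empty. The \emph{backlog} $N(t)$ is the number of packets that arrived in slots before $t$ and have not reached all their required destinations by time $t$. By Little's law, the mean delay is the mean backlog divided by $\sum_c\lambda^{(c)}$. A policy \emph{supports} $\bm\lambda$ if it delivers each class $c$ at rate $\lambda^{(c)}$ almost surely. This holds whenever $N(t)/t\to0$ almost surely.

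Let $\Lb$ be the set of $\bm\lambda$ for which each $\lambda^{(c)}$ can be split among the routes in $\mathcal T^{(c)}$ so that the vector of link loads lies in $\conv(\M)$. Up to its boundary, $\Lb$ is the capacity region \cite[Theorem~1]{umw}. A policy is \emph{throughput-optimal} if it supports every interior point. Each interior point satisfies
\begin{equation}\label{eq:load}
\bm\lambda\in(1-\eps)\Lb
\end{equation}
for some $\eps\in(0,1)$.

Logarithms are natural. The letter $C$ and the symbols $O,\Omega,\Theta$ stand for absolute constants, except in the growth rate $\Omega(\log t)$ of UMW. We write $\|X\|_2=(\E X^2)^{1/2}$.

\section{The Backlog of the \textbf{UMW} Policy}\label{sec:umw}
UMW keeps virtual queues $\tilde{\bm Q}(t)$, initially zero. It sends each new packet on a route of least $\tilde{\bm Q}(t)$-cost, and activates a set $\bm\mu(t)\in\M$ of greatest $\tilde{\bm Q}(t)$-weight. It then updates
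\[
\tilde Q_e(t+1)=\big(\tilde Q_e(t)+A_e(t)-\mu_e(t)\big)^+,
\]
where $A_e(t)$ counts the new packets whose routes contain $e$. A packet scheduler chooses what each active link transmits.

\begin{framed}
\begin{theorem}\label{thm:umw}
For every $\rho>0$ there are a network and i.i.d.\ unicast traffic, with $A_{\max}=2$ and $\bm\lambda\in\rho\Lb$, such that under UMW, with any tie-breaking rule and any packet scheduler,
\[
\liminf_{t\to\infty}\frac{N(t)}{\log t}>0\quad\text{w.p. }1 .
\]
In particular, $\E N(t)\to\infty$.
\end{theorem}
\end{framed}
\begin{proof}
See Appendix~\ref{app:umw}.
\end{proof}
In this example, UMW activates a link only once for each virtual arrival. If the activation comes before the physical packet does, the loss is never recovered. A bounded backlog therefore requires a change to the link activations, and not only to the packet scheduler.

\section{Overview of the \textbf{RMW} Policy}\label{sec:overview}
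RMW works in \emph{epochs} $[H,2H)$, where $H=2,4,8,\dots$. Packets of slots $0$ and $1$ are given arbitrary routes and wait for the first epoch. The epoch $[H,2H)$ uses the past in two ways.

The arrivals in $[H/2,H)$ drive a virtual network. It produces a randomized routing rule, a rate $\nu_e$ for each link, and a slack parameter $\delta$. The physical links are then activated evenly at the rates $\nu_e$.

The arrivals in $[0,H/2)$ supply independent samples of the traffic. These serve as fictitious customers in a simulated processor-sharing network, the \emph{timetable}, which tells each real packet when to join each physical queue.

Packets still undelivered at the end of their epoch are cleared later, in a reserved fraction of the slots. In the next two sections we fix $H$ and put $\ell=12\log(mH)$.

\section{Virtual Queues: Prices, Routes and Rates}\label{sec:virtual}
\subsection{The Virtual Queue Process}
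Start at time $H/2$ with $\bm q=\bm 0$ and $\delta=1/16$. The \emph{price} of link $e$ is always $w_e=\exp(\delta q_e/b)$, for the current $\delta$ and $q_e$. In each slot $u\in[H/2,H)$ do the following.
\begin{framed}
\begin{enumerate}
\item \textbf{Routing.} For $j=1,\dots,J$ in turn, record the current prices as $\bm w^{u,j}$. Give each packet in the batch of stream $j$ a virtual route of least $\bm w^{u,j}$-cost, breaking ties by a fixed rule. Add to each $q_e$ the number of these routes that contain $e$. If now $\max_eq_e>b\ell/\delta$, halve $\delta$.
\item \textbf{Service.} Choose $\bm s(u)\in\M$ of greatest weight under the current prices, and set
$\bm q\gets(\bm q-(1-12\delta)\bm s(u))^+$.
\end{enumerate}
\end{framed}
From now on, $\delta$ denotes the final value. Let $a_e$ be the total amount added to $q_e$, divided by $H/2$. Let $\bar{\bm\mu}\in\conv(\M)$ be the average of the $\bm s(u)$. Put
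\[
\gamma=\frac{2b\ell}{\delta H},\qquad x_e=(a_e-\gamma)^+ .
\]
A batch adds at most $b$ to each $q_e$, so the halving rule keeps $\max_e q_e$ at most $b\ell$ divided by the current $\delta$. The service amounts $1-12\delta$ only increase during the run. Summing the updates therefore gives, on every sample path,
\begin{equation}\label{eq:cert}
\bm x\le(1-12\delta)\bar{\bm\mu}.
\end{equation}

\subsection{The Replay Rule}
To route a batch of stream $j$ in the epoch $[H,2H)$, draw a fresh uniform slot $u\in[H/2,H)$. Give each packet of the batch its least-cost route under $\bm w^{u,j}$.

Given the run of the virtual queues, let $f_e$ be the expected number of packets per slot that this rule sends over $e$. The policy does not know $f_e$, but $x_e$ is a good estimate of it.

\begin{framed}
\begin{lemma}\label{lem:learn}
Under \eqref{eq:load}, with probability at least $1-H^{-2}$, we have $\delta\ge\eps/28$ and, for all $e\in E$,
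\begin{equation}\label{eq:est}
\frac{x_e}{1+\delta}\le f_e\le(1+\delta)(x_e+2\gamma).
\end{equation}
\end{lemma}
\end{framed}
\begin{proof}
See Appendix~\ref{app:learn}.
\end{proof}

\subsection{Link Rates}
Define
\[
g_e=\delta\Big(x_e+\frac1m\Big),\qquad \nu_e=x_e+4g_e .
\]
By \eqref{eq:cert}, $\bm\nu\le(1-8\delta)\bar{\bm\mu}+4\delta\bm 1/m$. Since $\bm1/m\in\conv(\M)$,
\begin{equation}\label{eq:nu}
\bm\nu\in(1-4\delta)\conv(\M),\qquad 4\delta/m\le\nu_e\le1 .
\end{equation}

\section{Control of the Physical Network}\label{sec:physical}
\subsection{Link Activations}
Every $(1/\delta)$-th slot of the epoch is \emph{reserved} for old packets. The other slots are scheduled by the following lemma. Put $\sigma=1$ if the network is wired, and otherwise
\[
\sigma=1+\min\{2(m+1),\ 2\delta^{-1}\log(m/\delta)\}.
\]
Considering the cases $\delta\ge1/m$ and $\delta<1/m$ separately shows that $\sigma=O(\min\{m,\delta^{-1}\log m\})$.

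\begin{framed}
\begin{lemma}\label{lem:smooth}
Activations for the unreserved slots can be chosen so that, among any $k$ consecutive slots of the epoch, each link $e$ is active in at least $\nu_ek-\sigma$ unreserved slots.
\end{lemma}
\end{framed}
\begin{proof}
See Appendix~\ref{app:smooth}, where the rule is given.
\end{proof}
Define the \emph{allowance} of link $e$ as $\tau_e=\sigma/\nu_e+2$. Then
\begin{equation}\label{eq:allow}
\sum_e\nu_e\tau_e\le m(\sigma+2).
\end{equation}

\subsection{Jobs}
List the links of a packet's route in depth-first order as $e_1,\dots,e_r$. The packet makes these \emph{hops} one at a time, and a node keeps a copy until it has made its last outgoing hop. Thus each undelivered packet waits for exactly one link, and $N(t)$ is also the sum of the physical queue lengths. The \emph{offset} of hop $i$ is $\tau_{e_1}+\dots+\tau_{e_{i-1}}$. The \emph{span} of the packet is $\tau_{e_1}+\dots+\tau_{e_r}$.

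Call the epoch \emph{mature} if
\begin{equation}\label{eq:mature}
H\ge16\,bnm\ell/\delta^2 .
\end{equation}
In a mature epoch every new packet is admitted. In any other epoch, each link $e$ of a packet's route independently rejects it with probability $2\gamma/(x_e+2\gamma)$. A surviving packet is also rejected if its span exceeds $H/8$. Rejected packets wait until the epoch ends.

The admitted packets of one batch, with their routes, form a \emph{job}. A job may be empty, so each stream creates exactly one job per slot.

\subsection{The Timetable}
The timetable is a simulated continuous-time network. For each link $e$ it has a processor-sharing server of speed $\nu_e$.

A job in the timetable has a clock, which starts at $0$ and runs at unit speed. When the clock reaches the offset of a hop $e$ of one of the job's packets, the clock stops and the job visits server $e$ with one unit of work. Hops with equal offsets are handled successively, in a fixed order. The job leaves when all its visits are done and its clock reaches the largest span of its packets.

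When a real job enters server $e$, the corresponding hop is \emph{released} into a physical FIFO queue at link $e$. In an unreserved slot $t$, an active link transmits the oldest waiting hop released by time $t$.

\begin{framed}
\begin{lemma}\label{lem:fifo}
If the visit for a real hop $e$ ends at time $d$, and $d+\tau_e\le2H$, then the hop is physically completed by time $d+\tau_e$. Hence no hop is released before the previous hop of its packet is complete, and a packet has been delivered once its job's clock reaches its span.
\end{lemma}
\end{framed}
\begin{proof}
See Appendix~\ref{app:fifo}.
\end{proof}

\subsection{Feeding and Starting the Timetable}
Each stream has a \emph{gate} and an independent Poisson process of \emph{tokens}, of rate $1+\delta$, on $[7H/8,2H)$. The job of slot $u\ge H$ joins its stream's gate at time $u+1$. At each token, the oldest job at the gate enters the timetable.

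If the gate is empty, as it always is before time $H$, a \emph{ghost} job enters instead. A ghost is built from the stream's next batch in $[0,H/2)$ not yet used in this epoch. It is routed and filtered like a real batch, with fresh randomness, and it causes no physical transmissions. If these batches run out, empty ghosts are used.

The interval $[7H/8,H)$ is a warm-up, simulated at time $H$, with different server dynamics. In a mature epoch, draw independent exponential variables $p_e$ of rate $4g_e$. In any other epoch, put $p_e=0$. During the warm-up, every visit to server $e$ lasts exactly $p_e$, and its work accrues at a constant rate regardless of other jobs. Processor sharing takes over at time $H$.

\subsection{Old Packets}
At the end of an epoch, the timetable is discarded, and the gates and FIFO queues are emptied. All undelivered packets become \emph{old}, keeping their routes and the hops already made. In each reserved slot, the oldest old packet makes its next hop, with only that link active. This completes the definition of RMW.

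\subsection{The Backlog of \textbf{RMW}}
Put $\kappa=0$ for a wired network and $\kappa=\min\{m,\eps^{-1}\log m\}$ otherwise, and let
\[
B=m\,(b/\eps+\kappa)\ \le\ m(b+\log m)/\eps .
\]
For an integer $t\in[H,2H]$, let $Z_H(t)$ be the number of packets that arrived in slots $[H,t)$ and are undelivered at time $t$.

\begin{framed}
\begin{lemma}\label{lem:epoch}
Under \eqref{eq:load}, for every epoch,
\[
\|Z_H(t)\|_2=O\big(mb\,\eps^{-1}\log(mH/\eps)\big).
\]
If $H\ge C\,bnm\,\eps^{-2}\log(mH)$ for a sufficiently large $C$, then $\|Z_H(t)\|_2=O(B)$.
\end{lemma}
\end{framed}
\begin{proof}
See Appendix~\ref{app:epoch}.
\end{proof}
We can now prove the main result.

\begin{framed}
\begin{theorem}\label{thm:main}
RMW is throughput-optimal. Moreover, in the model of Section~\ref{sec:model} and under \eqref{eq:load},
\begin{align}
\E N(t)&=O\Big(\frac{mb}{\eps}\log^2\frac{mb}{\eps}\Big)&&\text{for all }t,\label{eq:allt}\\
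\E N(t)&=O(B)&&\text{for all }t\ge t_0,\label{eq:late}
\end{align}
where $t_0=C\,bnm\,\eps^{-2}\log^4(mb/\eps)$.
\end{theorem}
\end{framed}
\begin{proof}
The epoch $[H,2H)$ has $\lfloor\delta H\rfloor$ reserved slots, and an old packet needs fewer than $n$ of them. Hence
\begin{align}
N(t)&\le N(H)+Z_H(t),\qquad H\le t\le2H,\label{eq:rec1}\\
N(2H)&\le\big(N(H)-\lfloor\delta H/n\rfloor\big)^++Z_H(2H).\label{eq:rec2}
\end{align}
Also $N(t)\le mbt$ for all $t$. Summing \eqref{eq:rec1} over the epochs and applying Lemma~\ref{lem:epoch} gives
\begin{equation}\label{eq:crude}
\|N(t)\|_2=O\big(mb\,\eps^{-1}\log^2(mH/\eps)\big),\quad t\le2H.
\end{equation}
As $n\le2m$, this proves \eqref{eq:allt} for $t\le t_0$.

Take the constant in $t_0$ large enough that every $H\ge t_0/4$ satisfies
\[
H\ge C'\,bnm\,\eps^{-2}\log^4(mH/\eps),
\]
with $C'$ so large that the second part of Lemma~\ref{lem:epoch} applies and $D:=\lfloor\eps H/(28n)\rfloor\ge\eps H/(56n)$. We have $(z-D)^+\le z^2/(4D)$ for all $z\ge 0$. By Lemma~\ref{lem:learn} and \eqref{eq:crude}, the first term on the right of \eqref{eq:rec2} therefore has expectation at most
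\[
\frac{\E N(H)^2}{4D}+mbH\cdot H^{-2}=O(mb/\eps).
\]
Thus $\E N(2H)=O(B)$ for all $H\ge t_0/4$. Applying \eqref{eq:rec1} in the following epoch gives \eqref{eq:late}, and with it the rest of \eqref{eq:allt}.

Finally, \eqref{eq:allt}, Markov's inequality and the Borel--Cantelli lemma give $N(k^2)/k^2\to0$ almost surely. Since $N$ rises by at most $mb$ per slot, $N(t)/t\to0$ almost surely. So RMW supports every $\bm\lambda$ that satisfies \eqref{eq:load} for some $\eps>0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
The following bounds hold for all policies, including those that know future arrivals.
\begin{framed}
\begin{theorem}\label{thm:lower}
(a) For all $m,b\ge2$ and $\eps\in(0,1)$, there is a wired instance with $m$ links and $m$ streams, satisfying \eqref{eq:load}, on which every policy has
\[
\liminf_{t\to\infty}\E N(t)\ge\frac{m(b-1)(1-\eps)}{2\eps}.
\]
If $b\ge m$, a single stream suffices.

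(b) Let $\eps\le1/136$, and let $m$ be even with $m/\log m\ge C\eps^{-2}$. There is a wireless instance with $m$ links, one unicast class and $b=1$, satisfying \eqref{eq:load}, on which every policy has $\limsup_{t}\E N(t)=\Omega(m/\eps)$.
\end{theorem}
\end{framed}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}
Let $b\ge2$ and $\eps\le1/2$. We have $B=O(mb/\eps)$ if $b\ge\log m$, if $\eps\le b/m$, or if the network is wired. In each of these cases, Theorems~\ref{thm:main} and~\ref{thm:lower}(a) show that the optimal worst-case long-run backlog is $\Theta(mb/\eps)$, and that RMW attains it. In the single-stream model of \cite{umw}, the optimal order is $\Theta(mA_{\max}/\eps)$ whenever $A_{\max}\ge m$. Part (b) shows that interference alone can force the factor $m/\eps$, even with a single Bernoulli flow.

\section{Implementation}\label{sec:impl}
RMW solves the same two combinatorial problems as UMW, and no others. It needs at most two max-weight computations per slot. It needs two least-cost routes per packet, and a further $O(1)$ per packet for ghosts, in expectation and amortized over time. As for UMW, these problems are NP-hard for multicast and for general interference. Packets are routed at their sources and never revisit a node.

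RMW is centralized. Unlike UMW, it needs the bound $b$ and stores its past prices and arrivals, so its memory grows linearly with time.

\section{Conclusion}\label{sec:concl}
The backlog of UMW can diverge even at low load. For i.i.d.\ traffic, RMW handles the same networks and traffic mixes with an expected backlog of $O(m(b+\log m)/\eps)$ after polynomially many slots. Our optimality statements concern worst-case instances, not each individual network. We have not closed the logarithmic gap that remains for wireless networks when $b<\log m$ and $\eps>b/m$. It is also open whether the same bounds can be achieved with bounded memory, or with arrival rates that change over time.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:umw}}\label{app:umw}
The network is the disjoint union of a \emph{main} path with links $e,f,g$, in this order, and $k$ \emph{side} paths with two links each. The feasible activations are $\{e\}$, the subsets of $\{f,g\}$, and the sets of side links with at most one link from each side path.

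Each path carries one end-to-end class. In every slot, the main path receives $A(t)\sim\mathrm{Bernoulli}(p)$ packets, and one packet arrives at a uniformly random side path. Then $\bm\lambda\in(2p+2/k)\Lb$, and we choose $p>0$ and $k$ with $2p+2/k\le\rho$.

A side arrival adds to two virtual queues, of which at most one is served in that slot. So the maximum weight is positive in every slot $t\ge1$. Put $X=\tilde Q_e$ and $Y=\max\{\tilde Q_f,\tilde Q_g\}$. Let $t\ge1$.

If $e$ is active, then $X(t)>0$. If $f$ or $g$ is active, then $Y(t)>0$, and each of $f,g$ with a positive virtual queue is active. It follows that
\begin{align*}
X(t+1)&=X(t)+A(t)-\mathbf 1\{e\text{ active}\},\\
Y(t+1)&=Y(t)+A(t)-\mathbf 1\{f\text{ or }g\text{ active}\}.
\end{align*}
Also $|\tilde Q_f-\tilde Q_g|\le1$ at all times. This holds at $t=1$. Afterwards the difference can change only from the state $(1,0)$ or $(0,1)$, and then both new values are at most $1$. Consequently, when $e$ is active in a slot $t\ge1$,
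\begin{equation}\label{eq:XY}
X(t)\ge\tilde Q_f(t)+\tilde Q_g(t)\ge\max\{Y(t),\,2Y(t)-1\}.
\end{equation}

Let $1\le u\le t$. The number of main packets delivered by time $t$ is at most the number of activations of $e$ in $[0,u)$ plus the number of activations of $g$ in $[u,t)$. The two recursions, with a loss of at most $1$ in slot $0$, give
\[
N(t)\ge (X(u)-1)+(Y(t)-Y(u)).
\]
Fix $1\le v\le t$. If $e$ is never active in $[v,t)$, take $u=t$ to get $N(t)\ge X(v)-1$. Otherwise let $u$ be its first activation in $[v,t)$. Then $X(u)\ge X(v)$, and \eqref{eq:XY} gives $N(t)\ge(X(u)-3)/2$. In both cases,
\[
N(t)\ge\tfrac12\Big(\max_{1\le v\le t}X(v)-3\Big).
\]

Suppose that $A=1$ in $2r$ consecutive slots of $[1,t)$. In each of them $X+Y$ grows by at least $1$. If $e$ is active in one of the last $r$ slots, then $X\ge r/2$ at that time, by \eqref{eq:XY}. If not, then $X\ge r$ at the end of the run. Hence $N(t)\ge r/4-3/2$.

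Take $r=\lfloor\log t/(4\log(1/p))\rfloor$ and split $[1,t)$ into blocks of length $2r$. Each block is such a run with probability at least $t^{-1/2}$. The probability that none is a run is therefore summable in $t$, and the Borel--Cantelli lemma proves the first claim. Fatou's lemma gives $\E N(t)\to\infty$.\qed

\subsection{Proof of Lemma \ref{lem:learn}}\label{app:learn}
\emph{The value of $\delta$.} Let $\eta$ be the largest of $1/16,1/32,\dots$ that is at most $\eps/14$. Then $\eta\ge\eps/28$. We bound the probability that the parameter reaches $\eta$ and is halved again.

When it first equals $\eta$, we have $\max_e q_e\le b\ell/(2\eta)+b$, so $\Phi:=\sum_ew_e\le2m\exp(\ell/2)$. From that moment, follow a copy of the process that never halves its parameter. Put $\theta=\eta/b$.

By \eqref{eq:load}, the traffic can be split among routes so that the link-load vectors $\bm\phi^j$ of the streams satisfy $\sum_j\bm\phi^j\in(1-\eps)\conv(\M)$. Consider one slot, and let $\bm w^+$ be the prices just before its service step, with sum $\Phi^+$. For $0\le A\le b$, convexity gives $\exp(\theta A)-1\le\theta(1+\eta)A$. The batch of stream $j$ is independent of the past and takes least-cost routes. It therefore raises $\Phi$ in conditional expectation by at most $\theta(1+\eta)\,\bm\phi^j\cdot\bm w^{u,j}$.

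Prices only rise during the routing step, so $\bm w^{u,j}\le\bm w^+$. The expected total rise in that step is thus at most
\[
\theta(1+\eta)(1-\eps)\,\E h(\bm w^+).
\]
This also holds for the remainder of the slot in which $\eta$ is reached.

For the service step, use $\exp(z^+)\le1+\exp(z)$, and $1-\exp(-z)\ge(1-\eta)z$ for $0\le z\le\eta$. After this step,
\[
\Phi\le m+\Phi^+-\theta(1-12\eta)(1-\eta)h(\bm w^+).
\]
Since $\eps\ge14\eta$, we have $(1-12\eta)(1-\eta)\ge(1+\eta)(1-\eps)$. So $\E\Phi$ rises by at most $m$ per slot, and is at most $3m\exp(\ell/2)$ at the end of every slot.

The service step divides $\Phi$ by at most $\exp(\theta)\le2$. Halving in a given slot requires $\Phi^+>\exp(\ell)$. By Markov's inequality and a union bound over $H/2$ slots, the probability of a further halving is at most $3mH\exp(-\ell/2)=3(mH)^{-5}$.

\emph{The estimates.} Fix $e$. Let $A^{u,j}\in[0,b]$ be the amount added to $q_e$ by stream $j$ in slot $u$, and let $F^{u,j}$ be its conditional mean given all earlier steps. Then $\sum A^{u,j}=a_eH/2$. By the definition of the replay rule, $\sum F^{u,j}=f_eH/2$.

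For every fixed real $\zeta$, convexity shows that the partial products of
\[
\exp\big(\zeta A^{u,j}/b-(\exp(\zeta)-1)F^{u,j}/b\big)
\]
form a supermartingale. Hence, except with probability $\exp(-\ell)$,
\[
\zeta a_e-(\exp(\zeta)-1)f_e\le2b\ell/H .
\]
The final $\delta$ has at most $JH/2+1\le mH$ possible values. By a union bound, the inequality holds for $\zeta=\pm\delta$ and all $e$, except with probability $2(mH)^{-10}$.

Now $\exp(\delta)-1\le\delta(1+\delta)$ and $1-\exp(-\delta)\ge\delta/(1+\delta)$. We obtain $a_e-\gamma\le(1+\delta)f_e$ and $f_e\le(1+\delta)(a_e+\gamma)$, which give \eqref{eq:est}. The two failure probabilities sum to less than $H^{-2}$.\qed

\subsection{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}
By \eqref{eq:nu}, $\bm\nu'=\bm\nu/(1-\delta)$ lies in $(1-3\delta)\conv(\M)$. Any $k$ consecutive slots include at least $(1-\delta)k-1$ unreserved ones. So it suffices to activate each $e$ at least $\nu'_ek'-(\sigma-1)$ times in any $k'$ successive unreserved slots. In a wired network, activate all links. Otherwise, use whichever of the following two rules gives the smaller bound.

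\emph{Rule 1.} By Carath\'eodory's theorem, write $\bm\nu'=\sum_{i=1}^{m+1}\alpha_i\bm s_i$ as a convex combination of activations. Keep credits $c_i$, initially zero, as in the chairman assignment problem \cite{tij}. In each unreserved slot, add $\alpha_i$ to every $c_i$, use the $\bm s_i$ with the largest credit, and subtract $1$ from that credit.

After each slot the credits sum to $0$ and each exceeds $-1$. So any partial sum of them has absolute value below $m+1$. The shortfall of link $e$ over an interval is the change in $\sum_{i:e\in\bm s_i}c_i$, which is less than $2(m+1)$.

\emph{Rule 2.} Keep counters $z_e$, initially zero, with weights $w_e=\exp(\delta z_e)$ and $\Phi=\sum_ew_e$. In each unreserved slot, use an activation $\bm s$ of greatest weight and set $\bm z\gets(\bm z+\bm\nu'-\bm s)^+$. We have
\[
\exp(\delta(\nu'_e-s_e))\le1+\delta(\nu'_e-s_e)+\delta^2(\nu_e'+s_e).
\]
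So the new value of $\Phi$ is at most
\begin{align*}
&m+\Phi+\delta\big[(1+\delta)(1-3\delta)-(1-\delta)\big]h(\bm w)\\
&\qquad\le m+(1-\delta^2/m)\Phi .
\end{align*}
By induction $\Phi\le m^2/\delta^2$, so $z_e\le2\delta^{-1}\log(m/\delta)$ always. The shortfall of $e$ over an interval is at most $z_e$ at its end.\qed

\subsection{Proof of Lemma \ref{lem:fifo}}\label{app:fifo}
Define the FIFO queue of $e$ from the release times alone, ignoring precedence. Let hop $i$ be released at time $v$, with its visit ending at $d$. Suppose it is not complete at time $d+\tau_e$. Call a hop \emph{relevant} if it is $i$ or precedes $i$ in this queue.

Let $t_1\ge H$ be the least integer such that the queue holds a relevant hop at every integer time in $[t_1,\lceil v\rceil]$. Let $k$ be the number of relevant hops not completed by time $t_1-1$. They were all released in $(t_1-1,v]$. Under processor sharing with equal work, visits end in the order in which they began. So all $k$ visits lie within $(t_1-1,d]$, and
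\[
k\le\nu_e(d-t_1+1).
\]
The interval $[t_1,d+\tau_e]$ contains at least $d-t_1+1+\sigma/\nu_e$ whole slots. By Lemma~\ref{lem:smooth}, $e$ is active in at least $k$ unreserved slots among them, and each of these transmits one of the $k$ hops. So hop $i$ is completed, a contradiction.

The clock runs for $\tau_e$ between the end of this visit and the packet's next offset, or its span. This gives the remaining claims.\qed

\subsection{Proof of Lemma \ref{lem:epoch}}\label{app:epoch}
We use the product-form theorem for processor-sharing and infinite-server stations \cite{bcmp,kelly}. Its extension to general service laws, including constant ones, is in \cite{barbour}.

\begin{proposition}\label{prop:pf}
Let finitely many types of jobs arrive as independent Poisson processes. Each type has a fixed finite sequence of constant delays and of unit-work visits to processor-sharing servers. Suppose that server $e$ has speed $\nu_e$ and total visit rate $y_e<\nu_e$, and put $r_e=y_e/\nu_e$. Then there is an invariant law $\pi$ under which the contents of the individual servers and the set of delayed jobs are independent, and:
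\begin{itemize}
\item Server $e$ holds $k$ jobs with probability $(1-r_e)r_e^k$. Given $k$, these jobs are i.i.d. The type and visit of each are drawn with probability proportional to the type's arrival rate, and its attained work is uniform on $[0,1]$.
\item The delayed jobs of each type form a Poisson process on the set of clock readings, with intensity equal to the type's arrival rate.
\end{itemize}
\end{proposition}

Condition on the arrivals in $[H/2,H)$, and assume the event of Lemma~\ref{lem:learn}. Exceptional events are handled in Step~6. Every undelivered packet of the epoch was rejected, is at a gate, or is in the timetable.

\emph{Step 1: Loads and rejections.} Let $y_e$ be $1+\delta$ times the expected number of admitted packets per slot that use $e$.

In a mature epoch, $y_e=(1+\delta)f_e$ and $\gamma\le\delta/m$. So \eqref{eq:est} gives $x_e\le y_e\le x_e+3g_e$, that is,
\begin{equation}\label{eq:gap}
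g_e\le\nu_e-y_e\le4g_e .
\end{equation}
In any other epoch, the packets that survive the random test use $e$ at rate at most $f_ex_e/(x_e+2\gamma)\le(1+\delta)x_e$. So the left inequality in \eqref{eq:gap} still holds. In both cases,
\begin{equation}\label{eq:util}
1-r_e\ge\frac{g_e}{x_e+4g_e}\ge\frac{\delta}{1+4\delta}\ge\frac\delta2 .
\end{equation}

In an epoch that is not mature, \eqref{eq:est} shows that the random test rejects at most $2(1+\delta)m\gamma H\le6mb\ell/\delta$ packets in expectation. By \eqref{eq:allow}, the spans of the survivors sum to at most $m(\sigma+2)$ per slot in expectation. Hence at most $8m(\sigma+2)$ packets are rejected for their span, in expectation. The number of rejections is a sum of independent variables in $[0,b]$, so its $L^2$ norm is at most its mean plus $b$. This is $O(mb\ell/\delta+m\sigma)$. A mature epoch has no rejections.

\emph{Step 2: Gates.} The number $G(t)$ of jobs at a gate satisfies $G(t+1)=(G(t)-P_t)^++1$, where the $P_t$ are i.i.d.\ Poisson with mean $1+\delta$. We have $\E\exp(\delta(1-P_t))\le1$. Lindley's formula and the maximal inequality give $\Prb(G(t)\ge1+z)\le\exp(-\delta z)$. So the number of packets at all gates has $L^2$ norm $O(Jb/\delta)=O(mb/\delta)$.

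\emph{Step 3: An ideal timetable.} Extend the token processes back to $-\infty$, using the warm-up dynamics at all times before $H$. Build the ghosts that enter before $7H/8$, and any ghosts needed after the stored batches run out, from extra independent batches.

Which batch a token carries depends only on the token times. All these batches are independent of each other and of the arrivals in $[H/2,H)$, and each has the law of its stream. So jobs enter the ideal timetable as independent Poisson processes, one for each type, independently of the $p_e$. The visit rates are the $y_e$.

The real and ideal timetables agree from time $H$ on, provided that the stored batches suffice and that no job needs more than $H/8$ time under the warm-up dynamics.

For the first condition, let $v$ be the later of $H$ and the time of a stream's last ghost. The number of ghosts used by that stream is the number of tokens in $[7H/8,v]$ minus $\lfloor v-H\rfloor$. For every fixed $v\in[H,2H]$, this difference has mean at most $H/5+1$, while $H/2$ batches are stored. By the exponential maximal inequality for a centered Poisson process, some stream runs out with probability at most $Cm\exp(-H/C)$.

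The second condition holds by construction if the epoch is not mature. In a mature epoch, $1/\delta\le H$, so $\sigma\le\ell/\delta$. By \eqref{eq:nu}, $\tau_e\le m\ell/\delta^2$, so every span is at most $H/16$ by \eqref{eq:mature}. Since $g_e\ge\delta/m$, all $p_e$ are at most $m\ell/\delta$, except with probability $m\exp(-4\ell)\le H^{-2}$. A job makes at most $bn$ visits, and these then take at most $H/16$ in total.

\emph{Step 4: Comparison with equilibrium.} We claim that at all times in $[H,2H]$, the law of the ideal timetable is at most $K\pi$ as a measure. Here $K=4^m$ in a mature epoch, and $K=(2/\delta)^m$ otherwise. Since $\pi$ is invariant, and later inputs are independent of the state at time $H$, it suffices to prove the claim at time $H$.

Given the $p_e$, jobs do not interact before time $H$, so their positions at time $H$ form a Poisson process. The delayed jobs have exactly their law under $\pi$. Independently, server $e$ holds a Poisson number of jobs with mean $y_ep_e$. Given this number, their types, visits and attained work are as under $\pi$.

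If the epoch is not mature, the servers are empty. The density with respect to $\pi$ is then at most $\prod_e(1-r_e)^{-1}\le(2/\delta)^m$, by \eqref{eq:util}.

In a mature epoch, averaging over $p_e$ makes the count at server $e$ geometric with ratio $r'_e=y_e/(y_e+4g_e)$, independently over $e$. By \eqref{eq:gap}, $\nu_e\le y_e+4g_e$, so $r_e'\le r_e$. The density contributed by server $e$ is therefore at most
\[
\frac{1-r'_e}{1-r_e}=\frac{4g_e}{\nu_e-y_e}\cdot\frac{\nu_e}{y_e+4g_e}\le4 .
\]
This proves the claim.

\emph{Step 5: Packets in the timetable.} Let $k_e$ be the number of jobs at server $e$. For a delayed job $i$, let $v_i\le b$ be the number of its packets whose span exceeds its clock reading. By Lemma~\ref{lem:fifo}, the number of undelivered real packets in the timetable is at most
\[
W=b\sum_ek_e+\sum_iv_i .
\]
Put $\theta=\delta/(8b)$. By \eqref{eq:util},
\[
\E_\pi\exp(\theta bk_e)=\frac{1-r_e}{1-r_e\exp(\delta/8)}\le2 .
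\]
A packet contributes to $\sum_iv_i$ over a set of clock readings whose length is its span. So $\E_\pi\sum_iv_i=\sum_ey_e\tau_e\le m(\sigma+2)$. The exponential formula for Poisson processes, with $\exp(\theta v_i)-1\le2\theta v_i$, and Step~4 now give
\[
\E\exp(\theta W)\le K\,2^m\exp\big(2\theta m(\sigma+2)\big)
\]
for the ideal timetable. Hence $W$ exceeds $2m(\sigma+2)+\theta^{-1}\log(2^mK)+z$ with probability at most $\exp(-\theta z)$, and
\[
\|W\|_2=O\big(m\sigma+b(m+\log K)/\delta\big).
\]

\emph{Step 6: Conclusion.} We always have $Z_H(t)\le mbH$. This proves the first bound of the lemma when $H=O(\log m)$. For $H$ above a large enough multiple of $\log m$, the exceptional events of Lemma~\ref{lem:learn} and Step~3 have total probability $O(H^{-2})$. They then contribute $O(mb)$ to $\|Z_H(t)\|_2$.

Outside these events $\delta\ge\eps/28$, so $\sigma=O(1+\kappa)$. Adding the bounds of Steps 1, 2 and 5 gives the first claim. Under the hypothesis of the second claim, $\delta\ge\eps/28$ implies that the epoch is mature. Then there are no rejections and $\log K=O(m)$, so the sum is $O(B)$.\qed

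\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
(a) Take $m$ disjoint wired links, each with its own single-hop class. In each slot, a class receives $A=b$ packets with probability $(1-\eps)/b$, and none otherwise. The classes are independent. If $b\ge m$, the $m$ arrival events can instead be made mutually exclusive, which gives a single stream.

Under any policy, the backlog of each link is at least the solution of $Q(t+1)=(Q(t)+A(t)-1)^+$ with $Q(0)=0$. The mean of this solution increases to
\[
\frac{\E[A(A-1)]}{2(1-\E A)}=\frac{(b-1)(1-\eps)}{2\eps}.
\]

(b) Take a directed line with links $1,\dots,m$, where $m=2r$. Put $K=\lceil4\eps^{-2}\log m\rceil\le m$ and $k=\lfloor(136\eps)^{-2}\rfloor$. Draw independent uniform signs $\xi_{i,a}$ for $i\le r$ and $a\le K$. The activation $\bm s_a$ contains link $2i-1$ if $\xi_{i,a}=1$, and link $2i$ otherwise. Let $\M$ consist of the subsets of the $\bm s_a$.

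By Hoeffding's inequality, $|\sum_a\xi_{i,a}|\le\eps K$ for all $i$, except with probability $1/m$. The uniform mixture of the $\bm s_a$ then serves every link at rate at least $(1-\eps)/2$. So an end-to-end Bernoulli flow of rate $\lambda=(1-\eps)^2/2\ge1/2-\eps$ satisfies \eqref{eq:load}.

Fix a sequence $a_1,\dots,a_k$ and let $X_i=\sum_{u}\xi_{i,a_u}$. Then $\E X_i^2\ge k$ and $\E X_i^4\le3(\E X_i^2)^2$. By the Paley--Zygmund inequality, $|X_i|\ge\sqrt{k/2}$ with probability at least $1/12$, independently over $i$. By Chernoff's bound,
\begin{equation}\label{eq:disc}
\sum_i|X_i|\ge r\sqrt k/34,
\end{equation}
except with probability $\exp(-r/96)$. For large $C$, the number of sequences is $K^k\le\exp(r/200)$. So we can fix signs for which \eqref{eq:load} holds and \eqref{eq:disc} holds for all sequences.

Consider any policy and a window $[t,t+k)$. Its activations are subsets of some $\bm s_{a_1},\dots,\bm s_{a_k}$. Let $D_e$ count the packets that cross $e$ for the first time in the window, and put $I_i=k-D_{2i-1}-D_{2i}$. Then $|D_{2i-1}-D_{2i}|\ge|X_i|-I_i$.

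The difference $D_{2i-1}-D_{2i}$ is the change in the number of packets that have crossed link $2i-1$ but not link $2i$. These sets of packets are disjoint for different $i$. Therefore
\[
N(t)+N(t+k)\ge r\sqrt k/34-\sum_iI_i .
\]
We may assume that $\E N(t)$ is bounded. Then every link is crossed at mean rate $\lambda$, so the average of $\E I_i$ over consecutive windows tends to $(1-2\lambda)k\le2\eps k$. Since $2\eps\sqrt k\le1/68$, we conclude that
\[
2\limsup_{t\to\infty}\E N(t)\ge r\sqrt k/68=\Omega(m/\eps).
\]
This completes the proof.\qed

\end{document}
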